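# How to hide vertex cover in a bipartite graph: A 9/7 lower bound for minimum cost tree cover

Claude

*Autonomous unpublished manuscript*

**Abstract:** A *tree cover* of a graph with edge costs is a tree that touches every edge. Fujito approximated the cheapest one within a factor of 2. The evidence that this factor is optimal comes from vertex cover, and so says nothing about bipartite graphs, where vertex cover is easy.

We show that much of the difficulty remains there. On bipartite graphs, any constant ratio below 9/7 for tree cover, or below 5/4 for its unit cost case (connected vertex cover), would give a constant ratio below 2 for vertex cover in general graphs. Both tasks are therefore *NP*-hard under the Unique Games Conjecture, or by the factor-2 hardness of vertex cover announced in 2026. With no complexity assumption, we prove the same two lower bounds on the integrality gap of the bidirected relaxation on bipartite graphs.

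## 1 Introduction

Let $G=(V,E)$ be a connected graph with edge costs $l_e\ge 0$. A tree in $G$ is a *tree cover* if its vertex set meets every edge. The *minimum cost tree cover* problem asks for the cheapest such tree. With unit costs it is the *connected vertex cover* problem, up to an additive 1 in the objective.

Arkin, Halldórsson and Hassin [1] introduced the problem and obtained the ratio 3.55, later lowered to 3 [4, 9]. These algorithms choose a vertex cover and then connect it by a Steiner tree. Fujito [5] reached the ratio 2 by trimming a minimum spanning tree, and deduced that the bidirected relaxation has integrality gap exactly 2. He also noted that a better ratio would carry over to vertex cover.

For vertex cover, every constant ratio below $\sqrt2$ is *NP*-hard to achieve [7]. So is every constant ratio below 2 under the Unique Games Conjecture [8], and a recent preprint [13] announces this without the conjecture.

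How far can the factor 2 be improved when vertex cover is no obstacle? The natural test case is bipartite graphs, where a minimum weight vertex cover can be found exactly. Moreover, connecting a given vertex cover is a quasi-bipartite Steiner tree problem, whose approximation ratio and bidirected integrality gap are at most $73/60<1.217$ [6].

Escoffier, Gourvès and Monnot [3] proved connected vertex cover *APX*-hard on bipartite graphs. They also gave a $5/3$-approximation for classes in which vertex cover is polynomial. For general costs, the best lower bounds we know of on bipartite graphs are inherited from quasi-bipartite Steiner tree. They are $128/127$ for approximation [2] and, from Skutella's example (see [10]), $8/7$ for the integrality gap.

This paper raises both bounds to $9/7$, and obtains $5/4$ for both with unit costs. The approximation bounds are relative to the factor-2 hardness of vertex cover, and the gap bounds are unconditional. Since $5/4>73/60$, it follows under that hardness that bipartite tree cover is harder to approximate than the product of the ratios for its two steps. We do not claim that either constant is tight.

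### 1.1 Bidirected Formulation

Fix a root $r_0$, and replace each edge by two opposite arcs of the same cost. As in [5], call $D\subseteq V-\{r_0\}$ *dependent* if it contains both ends of an edge, and let $\delta^-(D)$ be the set of arcs entering $D$. The bidirected relaxation is

$$\text{(P)}\qquad \min\{\,l^Tx \mid x\ge0,\ x(\delta^-(D))\ge1 \text{ for all dependent } D\,\}.$$

Our bipartite graphs have two adjacent *hubs* $r_0,r_1$, and some special edges called *links*. Let $G^\circ$ be $G$ without its links. The components of $G^\circ-\{r_0,r_1\}$ are called *branches*. To *pin* a vertex is to attach a new leaf to it by an edge of cost 1. No such leaf covers our graphs by itself, so every tree cover contains all pinned vertices. Both hubs are always pinned.

**Lemma 1.** *Let $T$ be a random tree cover of $G^\circ$, directed away from $r_0$, and let $x_a=\Pr[a\in T]$. Suppose that every link $\{p,s\}$ joins two different branches and satisfies $\Pr[p\in V(T)]+\Pr[s\in V(T)]\ge1$. Then $x$ is feasible for (P) on $G$.*

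*Proof.* Let $D$ be dependent. If $D$ contains $r_1$ or both ends of an edge of $G^\circ$, then $T$ always enters $D$. Otherwise $D$ contains no hub and contains a link $\{p,s\}$. When $p\in V(T)$, the path from $r_0$ to $p$ stays in the branch of $p$ after its last hub. It therefore enters $D$ by an arc with its head in that branch. The same holds for $s$. These two sets of arcs are disjoint, so $x(\delta^-(D))\ge\Pr[p\in V(T)]+\Pr[s\in V(T)]\ge1$. □

### 1.2 Covering vs. Connecting

We reduce from vertex cover in a *paired graph*, that is, a simple graph $H=(U,F)$ with a perfect matching $M$. Let $n=|U|$, let $\bar u$ be the mate of $u$, and let $\tau\ge n/2$ be the minimum size of a vertex cover of $H$. All algorithms below run in polynomial time. The next fact is standard.

**Lemma 2.** *A $\rho$-approximation for vertex cover in paired graphs yields one in all graphs.*

*Proof.* By Nemhauser and Trotter [12], it suffices to treat graphs $H_1$ in which the all-$\frac12$ vector is a minimum fractional vertex cover. A vertex cover of the bipartite double cover of $H_1$ gives a fractional cover of $H_1$ of half its size. So, by König's theorem, the double cover has a perfect matching.

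Obtain $H$ from $H_1$ by replacing each vertex by two nonadjacent twins. Then $H$ contains the double cover, and $\tau(H)\le 2\tau(H_1)$. Given a vertex cover of $H$, the vertices with both twins in it form a vertex cover of $H_1$ of at most half its size. □

The double cover of $H$ records the independent sets of $H$, but it also has two trivial vertex covers, namely its two sides. We use connectivity to make these expensive. Some vertices of each side will be needed as connectors, so a solution that takes one whole side still has to pay for part of the other. A large independent set of $H$ lets the same vertices both cover and connect.

With unit costs we need one pinned vertex for each required connector, and this overhead limits the construction to $5/4$. With general costs we remove the overhead from one half of the construction. There, connectors serve other connectors, in a binary tree with geometrically decreasing costs. This gives $9/7$.

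Our gap example is also the gadget of our reduction, in the spirit of the gap-to-hardness reductions of [11]. Here the reduction starts directly from vertex cover and is elementary.

## 2 Unit Costs

Given a paired graph $H$, build $G$ from the two hubs as follows. All costs are 1.

1. For each $u\in U$, add a vertex $a_u$ adjacent to $r_0$ and a vertex $b_u$ adjacent to $r_1$.
2. For each $e=\{u,\bar u\}\in M$, add a pinned vertex $s_e$ adjacent to $a_u,a_{\bar u}$, and a pinned vertex $t_e$ adjacent to $b_u,b_{\bar u}$.
3. For each $\{u,v\}\in F$, add the links $\{a_u,b_v\}$ and $\{a_v,b_u\}$.

The graph is bipartite. Leaves aside, one side consists of $r_0$, the $b_u$ and the $s_e$.

**Lemma 3.** *$G$ has a tree cover of cost $n+2\tau+1$. From a tree cover of cost $c$ one can compute a vertex cover of $H$ of size $k$ with $c\ge 3n/2+k+1$.*

*Proof.* Let $I$ be a maximum independent set of $H$. Omit the leaves, and omit $a_u,b_u$ for all $u\in I$. The omitted vertices are independent in $G$. The others induce a connected graph, because $I$ contains no pair of mates. There are $2+n+2\tau$ of them, which proves the first claim.

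Conversely, let $C$ be the vertex set of a tree cover, and put $I=\{u\mid a_u,b_u\notin C\}$. Since the links are covered, $I$ is independent. Consider $e=\{u,\bar u\}\in M$. To reach $s_e$ and $t_e$, the set $C$ must contain one of $a_u,a_{\bar u}$ and one of $b_u,b_{\bar u}$. If it contains only two of these four vertices, the other two are not linked, so they have the same index, and $e$ meets $I$. Hence $|C|\ge 2+n+3n/2-|I|$, and $U-I$ is the required cover. □

**Theorem 4.** *Let $1\le R<5/4$ and $\varepsilon>0$. An $R$-approximation for unit cost tree cover in bipartite graphs yields a $\left(\frac{4R}{5-2R}+\varepsilon\right)$-approximation for vertex cover in all graphs. For small $\varepsilon$ this ratio is below 2.*

*Proof.* Lemma 3 gives $3n/2+k+1\le R(n+2\tau+1)$. Using $k\le n$, we get $(5/2-R)k\le 2R\tau+R-1$, and hence $k\le\frac{4R}{5-2R}\tau+1$. Instances with $\tau<1/\varepsilon$ can be solved by enumeration. Now apply Lemma 2. □

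The $\sqrt2$ bound of [7] alone thus makes every constant ratio below $\frac52(\sqrt2-1)\approx1.035$ *NP*-hard.

**Theorem 5.** *The integrality gap of (P) on bipartite graphs with unit costs is at least $5/4$.*

*Proof.* Let $H$ consist of $m$ disjoint edges, and add to $G$ the further links $\{a_u,b_u\}$ for $u\in U$. For each $e\in M$, a tree cover now needs three of the four vertices considered above, so it costs at least $5m+1$.

Choose one end $u$ of each $e$ uniformly at random. Let $T$ consist of the hub edge and the paths $r_0a_us_e$ and $r_1b_ut_e$. Each end of each link lies in $T$ with probability $1/2$. By Lemma 1, (P) has value at most $4m+1$. Let $m\to\infty$. □

## 3 Construction for General Costs

For a 0/1 vector $\omega$, let $\bar\omega$ be its complement. Define $f_i:\{0,1\}^i\to\{0,1\}$ by $f_0=0$ and

$$f_i(\omega_1,\dots,\omega_i)=\omega_i\wedge\neg f_{i-1}(\bar\omega_1,\dots,\bar\omega_{i-1}).\tag{1}$$

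By induction, $f_i$ is nondecreasing. The fraction $w_i$ of inputs with $f_i=1$ satisfies $w_0=0$ and $w_i=(1-w_{i-1})/2$. Therefore

$$w_i=\frac{1-(-1/2)^i}{3}\le\frac12,\qquad \sum_{i\ge1}\Bigl|w_i-\frac13\Bigr|=\frac13.\tag{2}$$

**Lemma 6.** *There is an explicit multigraph $N_i$ with edge set $\{0,1\}^i$ such that $\{\beta\mid f_i(\beta\oplus\omega)=1\}$ is a spanning tree for every $\omega\in\{0,1\}^i$. In particular, $N_i$ has $2^iw_i+1$ vertices.*

*Proof.* Let $N_0$ be one loop, and let $N_1$ be two parallel edges. For $i\ge2$, applying (1) twice gives

$$f_i(\omega)=\omega_i\wedge\bigl(\omega_{i-1}\vee f_{i-2}(\omega_1,\dots,\omega_{i-2})\bigr).$$

Subdivide each edge $\beta$ of $N_{i-2}$ into two halves $(\beta,0)$ and $(\beta,1)$. Then replace each half $(\beta,b)$ by parallel edges $(\beta,b,0)$ and $(\beta,b,1)$. This is $N_i$.

Fix $\omega$, and let $B$ be the spanning tree of $N_{i-2}$ given by its first $i-2$ coordinates. By the displayed formula, the set in question takes one edge from each half of every $\beta\in B$. It takes one edge from exactly one half of every $\beta\notin B$. This is a spanning tree of $N_i$. □

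Fix a constant $q\ge2$ and a paired graph $H$. Name the two ends of each edge of $M$ by 0 and 1. A *site* is a tuple $\sigma=(e_1,\dots,e_q)\in M^q$, so there are $K=(n/2)^q$ sites. For a site $\sigma$, put $U_i^\sigma=e_1\times\dots\times e_i$. The naming identifies $U^\sigma_i$ with $\{0,1\}^i$, and thus with the edge set of $N_i$.

The graph $G=G_q(H)$ has two pinned hubs joined by an edge of cost 1. It also has the following parts, where the first two are built separately for each site $\sigma$.

1. **The binary tree.** For $0\le i\le q$, let $P_i^\sigma=\{p^\sigma(u)\mid u\in U_i^\sigma\}$. For $i\ge1$, join $p^\sigma(u_1,\dots,u_i)$ to $p^\sigma(\bar u_1,\dots,\bar u_{i-1})$ at cost $2^{-(i-1)}$, and call the former a *supplier* of the latter. Each vertex of $P^\sigma_{i-1}$ thus has two suppliers. Join each vertex of $P_q^\sigma$ to the hub $r_{(q+1)\bmod2}$ at cost $2^{-q}$.

2. **The networks.** For $1\le i\le q$, take a copy of $N_i$. Identify one of its vertices with $r_{i\bmod 2}$ and pin the others. Subdivide each edge $v\in U_i^\sigma$ by a vertex $s^\sigma(v)$, and give both resulting edges the cost $\frac34\,2^{-i}$. Let $S_i^\sigma$ be the set of subdividing vertices.

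3. **The links.** For $1\le i\le q$ and any sites $\sigma,\sigma'$, possibly equal, join $p^\sigma(u)\in P_i^\sigma$ to $s^{\sigma'}(v)\in S_i^{\sigma'}$ whenever $\{u_j,v_j\}\in F$ for all $j\le i$. Each link costs $2q$.

To see that $G$ is bipartite, put $P_i^\sigma$ and the original vertices of each copy of $N_i$ on the side of $r_{i\bmod2}$, and put $S_i^\sigma$ on the other side. The size of $G$ is $n^{O(q)}$. After scaling by $2^{q+2}$, its costs are positive integers bounded in terms of $q$.

## 4 Primal Solution and its Feasibility

Let $I$ be an independent set of $H$. For $u\in U^i$, let $\chi(u)\in\{0,1\}^i$ record which entries of $u$ lie in $I$. A site is *good* if each of its edges $e_j$ has an end in $I$. Within a good site, replacing entries by their mates complements the corresponding bits of $\chi$.

We omit from $G$ the leaves used for pinning. In each good site we also omit

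- $p^\sigma(u)\in P_i^\sigma$ if $f_i(\chi(u))=1$, and
- $s^\sigma(v)\in S_i^\sigma$ if $f_i\bigl(\overline{\chi(v)}\bigr)=0$.

All other vertices are kept.

**Lemma 7.** *The kept vertices are spanned by a tree cover $T_I$ of $G$ that uses no link. Apart from the hub edge, $T_I$ costs at most $7q/6+2$ in each good site and at most $4q$ in each other site.*

*Proof.* Consider first a link $\{p^\sigma(u),s^{\sigma'}(v)\}$. Since $I$ is independent, $\chi(u)\le\overline{\chi(v)}$ coordinatewise. As $f_i$ is nondecreasing, the two ends are not both omitted.

*Case $\sigma$ is good.* By (1), a vertex $p^\sigma(u_1,\dots,u_i)$ with $i\ge 1$ is omitted exactly when $u_i\in I$ and the vertex it supplies is kept. So, outside $P_q^\sigma$, a kept vertex has exactly one kept supplier and an omitted vertex has two. All edges of the binary tree are therefore covered. Join each kept vertex of $P_i^\sigma$ to its kept supplier, or to the hub if $i=q$. This costs $2^{-i}$ per vertex, and $1-w_i$ for the whole layer.

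Let $\omega_j$ be the name of the end of $e_j$ that lies in $I$. Then $\overline{\chi(v)}=v\oplus(\omega_1,\dots,\omega_i)$ for $v\in U^\sigma_i$. By Lemma 6, the kept vertices of $S_i^\sigma$ correspond to a spanning tree of $N_i$. Its subdivision costs $2\cdot2^iw_i\cdot\frac34 2^{-i}=\frac32w_i$. Every network edge has a pinned end and is covered. By (2), the total for the site is

$$1+\sum_{i=1}^q\Bigl(1-w_i+\frac32w_i\Bigr)\le\frac{7q}{6}+2.$$

*Case $\sigma$ is not good.* Only the pinning leaves are omitted. Joining each vertex of $P_i^\sigma$ to a supplier or to the hub costs $q+1$ over all layers. A spanning tree of the $i$th subdivided network costs $\frac34(1+w_i)\le\frac98$. The total is at most $4q$. □

## 5 Approximation Ratio

Now let $T$ be any tree cover of $G$, directed away from $r_0$, and let $C$ be its vertex set. The *charge* of a site is the total cost of the arcs of $T$ whose heads lie in that site. The hubs belong to no site. Call $\sigma$ *split* if, for some $1\le i\le q$, neither $P_i^\sigma$ nor $S_i^\sigma$ is contained in $C$.

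**Lemma 8.** *A site that is not split has charge at least $(3q-1)/2$.*

*Proof.* We may assume that no arc of $T$ with its head in the site is a link, since a link costs $2q$. We drop the superscript $\sigma$.

An arc entering a vertex of $P_i$ costs at least $2^{-i}$. Call its excess over $2^{-i}$ the *surplus* of that vertex. For $1\le i\le q$, let $A_i$ be $2^{-i}|C\cap P_i|$ plus the total surplus of $C\cap P_{i-1}$. Let $B_i$ be the cost of the arcs entering non-hub vertices of the $i$th network. The charge is at least $\sum_i(A_i+B_i)$.

Take $p\in P_{i-1}$. If a supplier of $p$ lies in $C$, it contributes $2^{-i}$ to $A_i$. Otherwise $p\in C$, because $C$ is a vertex cover, and $p$ must be entered from $P_{i-2}$. Its surplus is then $2^{-(i-1)}$. Different vertices have disjoint pairs of suppliers, so summing over the $2^{i-1}$ choices of $p$ gives

$$A_i\ge\tfrac12,\qquad\text{and clearly } A_i\ge1\text{ if }P_i\subseteq C.$$

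The $i$th network has $2^iw_i$ pinned vertices besides its hub. No link of $T$ enters it, so they are connected to the hub within the network. This requires $|C\cap S_i|\ge2^iw_i$. Since $B_i\ge\frac34 2^{-i}(2^iw_i+|C\cap S_i|)$, we have

$$B_i\ge\tfrac32w_i,\qquad\text{and } B_i\ge\tfrac34(1+w_i)\text{ if }S_i\subseteq C.$$

The site is not split, so for each $i$,

$$A_i+B_i\ge\min\Bigl\{1+\tfrac32w_i,\ \tfrac12+\tfrac34(1+w_i)\Bigr\}\ge\tfrac32-\tfrac32\Bigl|w_i-\tfrac13\Bigr|.$$

Sum over $i$ and use (2). □

A cheap tree cover must therefore split many sites. To recover an independent set from these, we use the direct power $H^k$. Its vertex set is $U^k$, and two tuples are adjacent if they are adjacent in every coordinate. The partition used in the next proof is known from work on direct products; see [14].

**Lemma 9.** *For fixed $k\ge1$, from an independent set $W$ of $H^k$ with $|W|\ge\mu n^k$ one can compute an independent set of $H$ of size at least $\mu n/k$.*

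*Proof.* We use induction on $k$, the case $k=1$ being trivial. Write tuples as $(y,u)$ with $y\in U^{k-1}$. Let $W_1$ consist of those $(y,u)\in W$ for which no neighbor $u'$ of $u$ has $(y,u')\in W$, and put $W_2=W-W_1$.

For each $y$, the set $\{u\mid(y,u)\in W_1\}$ is independent in $H$. We are therefore done if $|W_1|\ge\mu n^k/k$.

Otherwise, for some $u$, the set $Y=\{y\mid(y,u)\in W_2\}$ has size at least $\frac{k-1}{k}\mu n^{k-1}$. Suppose that $y,y'\in Y$ are adjacent. There is a neighbor $u'$ of $u$ with $(y,u')\in W$, and this tuple is adjacent to $(y',u)\in W$, a contradiction. So $Y$ is independent in $H^{k-1}$, and induction applies. □

**Lemma 10.** *If at least $\eta K$ sites are split, where $\eta>0$, one can compute an independent set of $H$ of size at least $\eta n/(q^24^q)$.*

*Proof.* In each split site $\sigma$, choose an index $i$ and two vertices $p^\sigma(u)\in P_i^\sigma-C$ and $s^\sigma(v)\in S_i^\sigma-C$. Let $J=\{j\le i\mid v_j=u_j\}$, so that $v_j=\bar u_j$ for the other $j\le i$. The set $J$ is nonempty, since otherwise the two vertices would be linked.

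At least $\eta K/(q2^q)$ sites share the same pair $(i,J)$. For each of them, extend $u$ arbitrarily to a member of $U_q^\sigma$. A member of $U^q$ determines its site, so we obtain a set $W\subseteq U^q$ with $|W|\ge\eta n^q/(q4^q)$.

Suppose that $u,u'\in W$ agree outside $J$ and are adjacent in every coordinate of $J$. Let $\sigma,\sigma'$ be their sites, and let $s^{\sigma'}(v')$ be the vertex chosen in $\sigma'$. For $j\in J$ we have $v'_j=u'_j$, and for the other $j\le i$ we have $v'_j=\bar u_j$. In both cases $\{u_j,v_j'\}\in F$. Hence $p^\sigma(u_1,\dots,u_i)$ and $s^{\sigma'}(v')$ form an uncovered link, which is impossible.

Fixing the coordinates outside $J$ therefore turns $W$ into an independent set of $H^{|J|}$. For the best choice of these coordinates its density is at least $\eta/(q4^q)$. Apply Lemma 9. □

**Theorem 11.** *Let $1\le R<9/7$. An $R$-approximation for minimum cost tree cover in bipartite graphs yields a constant ratio below 2 for vertex cover in all graphs. This holds even if the costs are restricted to positive integers bounded by a constant depending on $R$.*

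*Proof.* Since $\frac32/\frac76=\frac97$, we can choose $q\ge2$ and $0<\eta<1$ with

$$R\,(7q/6+4)\le(1-\eta)(3q-1)/2.$$

Put $\delta=\eta/(q^24^q)\le1/(16q^2)$. Given a paired graph $H$, run the algorithm on $G_q(H)$. If at least $\eta K$ sites are split, output the complement of the independent set from Lemma 10. Otherwise output $U$.

If $\tau>(1/2+\delta)n$, either output has ratio at most $2/(1+2\delta)$.

If not, a maximum independent set $I$ has size at least $(1/2-\delta)n$, and so misses at most a $2\delta$ fraction of the edges of $M$. At most $2q\delta K$ sites then fail to be good. By Lemma 7, the optimum is at most

$$1+K(7q/6+2+8q^2\delta)\le K(7q/6+4).$$

The computed tree thus costs at most $(1-\eta)K(3q-1)/2$. By Lemma 8, at least $\eta K$ sites are split. The output has at most $(1-\delta)n\le2(1-\delta)\tau$ vertices. Lemma 2 completes the proof. □

**Corollary 12.** *Suppose that vertex cover is NP-hard to approximate within every constant below 2, as follows from the Unique Games Conjecture [8] and as stated unconditionally in [13]. Then on bipartite graphs it is NP-hard to approximate minimum cost tree cover within any constant below $9/7$, and its unit cost case within any constant below $5/4$.*

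A single site gives the integrality gap, with no assumption.

**Corollary 13.** *The integrality gap of (P) on bipartite graphs is at least $9/7$.*

*Proof.* Build one site from $q$ disjoint pairs $e_1,\dots,e_q$, and link every vertex of $P_i$ to every vertex of $S_i$ for $1\le i\le q$. The graph is still bipartite, and no tree cover splits the site. The proof of Lemma 8 does not depend on which links are present, so every tree cover costs at least $(3q-1)/2$.

Let $I$ contain an independently and uniformly chosen end of each $e_j$. The good case of Lemma 7 gives a tree cover $T_I$ of $G^\circ$ of cost at most $7q/6+3$. Each $\chi(u)$ is uniformly distributed. Hence a vertex of $P_i$ is kept with probability $1-w_i$, and a vertex of $S_i$ with probability $w_i$. By Lemma 1, (P) has value at most $7q/6+3$. Let $q\to\infty$. □

In this example the probabilities of being kept form a fractional vertex cover of a bipartite graph, and hence a convex combination of vertex covers. They are also the in-degrees of the non-root vertices under $x$. Imposing valid vertex cover inequalities on the in-degrees therefore cannot remove the gap.

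## 6 Final Remarks

The unit cost bound rises to $4/3$ on a larger class with polynomial vertex cover. These are the König–Egerváry graphs, which have a matching and a vertex cover of equal size.

Given a paired graph $H$, take a pinned root adjacent to vertices $a_u,b_u$ for all $u\in U$. Add the edges $\{a_u,b_u\}$, a copy of $H$ on the $b_u$, and the pinned vertices $s_e$ of Section 2. The pinning edges and the edges $\{a_u,b_u\}$ form a matching. The pinned vertices and the $b_u$ form a vertex cover of the same size.

A tree cover of cost $c$ contains the root, all $s_e$ and at least $n/2$ of the $a_u$. Its vertices $b_u$ therefore give a vertex cover of $H$ of size at most $c-n$. Conversely, let $I$ be a maximum independent set. Keep the pinned vertices, $b_u$ for $u\notin I$, $a_u$ for $u\in I$, and one $a_u$ from each pair missed by $I$. This gives cost $n+\tau$. Since $n\le2\tau$, a ratio $R$ on these graphs gives the ratio $3R-2$ for vertex cover.

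The integrality gap of (P) on bipartite graphs now lies between $9/7$ and the bound 2 of [5]. If $P\ne NP$, the same holds for the best approximation ratio under the hypothesis of Corollary 12. We leave both exact values open. Our step from $5/4$ to $9/7$ uses costs on many scales, and it would be interesting to know whether general costs really make the bipartite problem harder than unit costs do.
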